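# Accelerating Adaptive Systems Beyond the Vanishing Degree: Nominal Rates and Finite Settling Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a parameter estimation law under which a certainty-equivalence controller keeps its exponential or finite-time convergence. The plant is control-affine, locally Lipschitz, and linear in $p$ constant parameters from an open convex set. Its state is measured without noise. Boveiri, Mohajerin Esfahani and Khosravi obtained $\|x\|^{2/r}\in\mathcal L_1$ for one preselected finite $r$, limited by the vanishing degree of the regressor. We remove this limit and also treat the end point $r=\infty$. Given an exponential control Lyapunov function (CLF), the state decays with the full known-parameter exponent, so one law serves every finite $r$. Given a $C^2$ finite-time CLF and a corresponding continuous feedback, the state reaches the origin in finite time. If that CLF certifies a settling time $T^*$ for all initial states, the adaptive settling time is at most $(p+1)T^*+C/\gamma$. Here $\gamma\ge1$ is a design gain, and $C$ depends on the parameter but not on the initial state. No causal controller can improve the factor $p+1$ in general. The estimate is continuous in time. We assume neither excitation nor matching, and the regressor may grow arbitrarily fast and be nonzero at the origin.

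## 1. Introduction

An adaptive controller has to regulate a plant while it learns the plant's parameters. In regulation the data become less informative as the state settles, so persistent excitation is usually absent. Classical designs then give convergence without a uniform rate [3].

Boveiri, Mohajerin Esfahani and Khosravi [1] address this by multiplying the Lyapunov-based update by $V^{1/r-1}$, where $V$ is an exponential CLF. Their main result [1, Theorem 3] asserts boundedness, convergence, and $\|x\|^{2/r}\in\mathcal L_1$. The exponent $r$ is fixed in advance and cannot exceed the *vanishing degree*, the supremum of those $r$ for which $\|V^{1/r-1}V_x\Delta^\top\|$ has a finite limit at the origin. This degree is at most $2$ if the regressor $\Delta$ is nonzero at the origin, as it is for an unknown constant load. The case that motivates [1] is $r=\infty$, in which the state is nonzero only for a finite time. It is not reached there for any regressor.

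**Related works.** Three lines of research bear on the speed of adaptive regulation.

(i) **Excitation.** Sufficiently rich reference signals make the parameters converge [2], but they conflict with regulation to a point.

(ii) **Estimator design for a given controller.** With a parameter-dependent CLF, the classical global results need matching or growth conditions [4, 5]. Lopez and Slotine [6] instead modulate the adaptation gain, and [1] adopts their device. Composite learning gives exponential convergence without excitation for fully actuated plants, and asymptotic convergence through backstepping [8].

The closest result is due to Karafyllis, Kontorinaki and Krstic [7, Theorem 4.3]. Their event-triggered batch least-squares identifier attains the known-parameter exponent, and its estimate jumps at most $p$ times. It is a hybrid scheme with a discontinuous update map, and it assumes a smooth feedback and a regressor that vanishes at the origin. It also allows the input to enter the regressor, which we do not.

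(iii) **Joint design of controller and estimator.** Exponentially growing gains give a uniform exponential rate for strict-feedback plants [10]. Adaptive finite-time and fixed-time designs exist for particular triangular and Euler–Lagrange structures [11, 12, 13]. We know of no earlier design of this kind that starts from a general parameter-dependent finite-time CLF.

**Contributions.** Our law belongs to category (ii) and has three main properties.

(i) **Every finite $r$, for every regressor.** With an exponential CLF of rate $\lambda$ and any certainty-equivalence input, $\|x(t)\|^2$ is at most an explicit multiple of $e^{-\lambda t}$ (Theorem 3). The vanishing degree plays no role.

(ii) **The case $r=\infty$.** With a $C^2$ finite-time CLF and a continuous feedback, the state reaches the origin in finite time. The unknown drift at the origin is identified exactly by that time (Theorem 4).

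(iii) **The price of adaptation in settling time.** A known-parameter bound $T^*$ becomes $(p+1)T^*+C/\gamma$, uniformly on compact parameter sets. The factor $p+1$ is optimal among all causal controllers (Theorem 5).

Several ingredients are borrowed. Regressor filtering and Lyapunov-based normalization are classical [4, 5], and normalization near the origin is the idea of [1]. Least squares with a fading prior was studied in discrete time in [9]. Our decaying auxiliary state is related to the scaling in [10]. The principle that $p$ corrections suffice comes from [7], and our main technical step, Lemma 9, is a quantitative version of it for a continuously moving estimate.

**Structure of the paper.** Section 2 explains the idea on a scalar plant. Sections 3 and 4 treat exponential and finite-time CLFs. The proofs are collected in Section 5. Section 6 gives two examples, and Section 7 concludes.

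**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Partial derivatives are written as $V_x$, $U_{z\vartheta}$, and so on. The true parameter is $\theta$, a generic one is $\vartheta$, and the estimate is $\hat\theta$. We put $\theta_0=\hat\theta(0)$ and $\tilde\theta=\hat\theta-\theta$. Differential relations hold almost everywhere.

## 2. A Motivating Example and Preliminary Result

Consider
$$\dot x=\theta\Delta(x)+u,\qquad u=-\hat\theta\Delta(x)-\tfrac12x. \tag{1}$$
If $\hat\theta=\theta$, then $x^2$ decays as $e^{-t}$.

### 2.1. Normalized gradient law

For $\Delta(x)=|x|$ and unit gain, the law of [1, Proposition 2] is $\dot{\hat\theta}=\operatorname{sign}(x)(x^2+|x|^{2/r})$. Let $x(0)=x_0>0$ and $a=\tilde\theta+\frac12$. Then $\dot x=-ax$, and $a^2+x^2+rx^{2/r}$ is constant. For $a(0)=0$ this gives
$$x(t)\ge x_0\exp\Big(-t\sqrt{x_0^2+rx_0^{2/r}}\Big).$$
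So for each fixed $r$, the decay exponent can be arbitrarily close to zero.

### 2.2. Least squares with a fading prior

Put $\phi=\Delta(x)/x$. Then $\frac{d}{dt}\log x^2=-1-2\phi\tilde\theta$, so the nominal exponent survives if $\phi\tilde\theta\in\mathcal L_1$. Ordinary least squares guarantees only $\phi\tilde\theta\in\mathcal L_2$.

Suppose, in this section only, that $y=(\dot x-u)/x=\phi\theta$ is measured, and take
$$\hat\theta(t)=\arg\min_\vartheta\Big\{e^{-t}(\vartheta-\theta_0)^2+\int_0^te^{-s}\big(y(s)-\phi(s)\vartheta\big)^2ds\Big\}. \tag{2}$$

**Proposition 1 (Integrable prediction error).** *Let $\Delta$ be continuous. As long as $x\neq0$, the loop (1)–(2) satisfies*
$$\int_0^t|\phi\tilde\theta|\,ds\le\frac\pi2|\tilde\theta(0)|,\qquad x(t)^2\le e^{\pi|\tilde\theta(0)|}e^{-t}x(0)^2 .$$

Section 5.1 contains the proof. In general we must do without $\dot x$, allow the state to pass through the origin, and handle the dependence of the CLF on $\hat\theta$.

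## 3. Reaching the Nominal Rate for Arbitrary Regressors

Consider
$$\dot x=f(x)+\Delta(x)^\top\theta+B(x)u, \tag{3}$$
where $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the known functions $f,\Delta,B$ are locally Lipschitz. The constant $\theta$ lies in an open convex set $\Theta\subseteq\mathbb R^p$, which may be all of $\mathbb R^p$.

**Definition 1 (Control Lyapunov function).** Let $\alpha$ be continuous on $[0,\infty)$ with $\alpha(0)=0$, and positive and $C^1$ on $(0,\infty)$. Let $V\in C^2(\mathbb R^n\times\Theta)$ be positive definite in $x$, and radially unbounded uniformly on compact subsets of $\Theta$. We call $V$ a *CLF with decay $\alpha$* if, for all $x$ and $\vartheta$,
$$\inf_uV_x(x,\vartheta)\big(f(x)+\Delta(x)^\top\vartheta+B(x)u\big)\le-\alpha(V(x,\vartheta)).$$

- The CLF is *exponential* if it is smooth, $\alpha(s)=\lambda s$, and on each compact subset of $\Theta$ we have $c_1\|x\|^2\le V\le c_2\|x\|^2$ for some $c_1,c_2>0$.
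- The CLF is *finite-time* if $G(w):=\int_0^wds/\alpha(s)$ is finite for $w>0$. We then put $T^*=G(\infty)\in(0,\infty]$.

Every CLF in the sense of [1] on such a set $\Theta$ is exponential. The function $G$ is the usual settling-time bound [14], and $T^*<\infty$ is the fixed-time case [15].

**CLF-based controllers.** The input is $u=k(t,x,\hat\theta)$, where $k$ is measurable in $t$, continuous in $(x,\hat\theta)$, and bounded on compact sets. This includes every locally bounded measurable signal $u(t)$. As in [1], the certainty-equivalence requirement is
$$V_x(x,\hat\theta)\,v\le-\alpha(V(x,\hat\theta)),\qquad v:=f(x)+\Delta(x)^\top\hat\theta+B(x)u. \tag{4}$$

**Parameter estimation law.** We add a scalar state $\sigma>0$ and put
$$z=(x,\sigma),\qquad W(z,\vartheta)=V(x,\vartheta)+\sigma^2.$$
Let $\mathcal U=\{\log W\}$ for an exponential CLF and $\mathcal U=\{\log W,\,G(W)\}$ for a finite-time CLF.

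**Definition 2 (Normalizer and barrier).** A *normalizer* is a 1-Lipschitz function $\rho$ on $\mathbb R^{n+1}\setminus\{0\}$ with $0<\rho(z)\le\|z\|$ such that, for every compact $K\subset\Theta$,
$$L_K:=\sup_{U\in\mathcal U,\ z\neq0,\ \vartheta\in K}\max\big\{\rho\|U_z\|,\ \rho\|U_{z\vartheta}\|,\ \rho^2\|U_{zz}\|\big\}<\infty.$$
A *barrier* is a convex $C^2$ function $\psi:\Theta\to[0,\infty)$ with $\psi(\theta_0)=0$ whose sublevel sets are closed in $\mathbb R^p$.

For an exponential CLF of the form $x^\top M(\vartheta)x$, one can take $\rho(z)=\|z\|$. For $\Theta=\mathbb R^p$, one can take $\psi=0$. Neither object is an extra assumption.

**Lemma 2 (Existence).** *A normalizer and a barrier always exist. For an exponential CLF, one can arrange that $\rho(z)=\|z\|$ near the origin.*

Fix a normalizer, a barrier, and a gain $\gamma\ge1$. For a finite-time CLF, let $\lambda$ be any positive number. With $V=V(x,\hat\theta)$ and $\rho=\rho(z)$, the law is
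$$\begin{aligned}
\dot\sigma&=\frac{\alpha(V)-\alpha(V+\sigma^2)}{2\sigma},&\sigma(0)&=\sigma_0>0,\\
\dot\Omega&=-\beta\Omega+\Delta(x),&\Omega(0)&=0,\\
\dot\xi&=f(x)+B(x)u+\beta(x-\xi),&\xi(0)&=x(0),\\
\dot P&=-\beta P\big(I-P+\Phi\Phi^\top P\big),&P(0)&=I,\\
\dot\eta&=\beta P\Big(\eta-\theta_0+\frac\gamma\rho\,\Phi\,(x-\xi-\Omega^\top\eta)\Big),\quad&\eta(0)&=\theta_0,
\end{aligned}\tag{5}$$
where
$$\Phi=\frac\gamma\rho\,\Omega,\qquad\beta=\lambda+\frac\gamma\rho\Big(\|v\|+|\dot\sigma|+\|P^{1/2}\Delta(x)\|_F\Big). \tag{6}$$
The estimate is
$$\hat\theta=\eta+P\zeta,\qquad\zeta=\arg\min_{y:\ \eta+Py\in\Theta}\Big\{\tfrac12\|y\|^2+\psi(\eta+Py)\Big\}. \tag{7}$$
If $\psi=0$, then simply $\hat\theta=\eta$.

The closed loop is a Carathéodory equation on the open set where $\sigma>0$ and $P$ is positive definite. Our statements hold for each maximal solution, and $[0,T)$ denotes its interval of existence. We abbreviate $W(t)=W(z(t),\hat\theta(t))$.

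The bounds involve the following constants, which the law does not use:
$$\begin{gathered}
d=\sqrt{\|\theta-\theta_0\|^2+2\psi(\theta)},\qquad K=\{\vartheta\in\Theta:\ 2\psi(\vartheta)\le d^2,\ \|\vartheta-\theta_0\|\le2d\},\\
\ell=\max_K\max\{\|\nabla\psi\|,\|\nabla^2\psi\|\},\qquad D=(1+2d)(1+\ell),\qquad\varepsilon=\frac{30\,np\,L_KD^3}{\gamma}.
\end{gathered}\tag{8}$$
The set $K$ is compact. The number $\varepsilon$ does not depend on $x(0)$, $\sigma_0$ or the input. It is $O(1/\gamma)$ uniformly for $\theta$ in compact subsets of $\Theta$.

**Theorem 3 (Nominal rate).** *Let $V$ be an exponential CLF with constants $c_1,c_2$ on $K$, and let*
$$\kappa=\sup\{V(x,\vartheta)/V(x,\bar\vartheta):\ x\ne0,\ \vartheta,\bar\vartheta\in K\}\le c_2/c_1 .$$
*Apply (5)–(7) with any input that satisfies (4) along the solution. Then:*

1. *$T=\infty$, all closed-loop states are bounded, and $\hat\theta$ stays in $K$ and converges.*
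2. *For all $t\ge0$,*
$$c_1\|x(t)\|^2\le W(t)\le\kappa^pe^{\varepsilon}\,e^{-\lambda t}\big(V(x(0),\theta_0)+\sigma_0^2\big). \tag{9}$$
3. *For every $r>0$,*
$$\int_0^\infty\|x\|^{2/r}dt\le\frac r\lambda\Big(\frac{\kappa^pe^\varepsilon W(0)}{c_1}\Big)^{1/r}.$$

The proof is in Section 5.4. If $x(0)\ne0$, the choice $\sigma_0^2=V(x(0),\theta_0)$ makes (9) proportional to $\|x(0)\|^2$. For matched uncertainty, $V$ can be chosen independent of $\vartheta$, and then $\kappa=1$.

**Remark 1 (The exponent is optimal).** Append to (3) the decoupled state $\dot x_{n+1}=-\frac\lambda2x_{n+1}$ and add $x_{n+1}^2$ to $V$. The hypotheses still hold. Hence no law can guarantee a larger exponent, or finite-time convergence, from an exponential CLF alone.

**Remark 2 (Global existence).** The claim $T=\infty$ needs proof when $V$ depends on the parameter. The law of [1] uses a gain $\omega$, a function of an auxiliary state with $\inf\omega>0$, and its solutions can cease to exist.

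To see this, take $\dot x=\theta x+u$ with $\theta=2$, $u=-(\hat\theta+1)x$ and $\hat\theta(0)=0$. Let $V=g(\vartheta)x^2$, where $g$ is smooth and nondecreasing, equals $1$ for $\vartheta\le0$, and equals $\kappa$ for $\vartheta\ge1$. With design constants $\Gamma,\varepsilon_0>0$, that law gives
$$\dot{\hat\theta}=2\Gamma\omega V^{1/r},\qquad\frac{d}{dt}\log\omega=-\frac{V^{1/r}}{rV^{1/r}+\varepsilon_0}\,\frac d{dt}\log g(\hat\theta).$$
Let $r|x(0)|^{2/r}\ge\varepsilon_0$. Since $|x|$ is nondecreasing while $\hat\theta\le1$, a global solution would reach $\hat\theta=1$. By then $\omega$ would have dropped by a factor of at least $\kappa^{1/(2r)}$, which is impossible for large $\kappa$.

**Remark 3 (Costs).** Our law has $O(p^2+np)$ states, against $p+1$ in [1]. It uses $f$, $B$ and $u$, and it must be initialized as in (5). The fading prior amplifies data errors in weakly excited directions, and we claim no robustness to noise.

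## 4. Finite-Time Convergence: The Case $r=\infty$

The limiting form of $\int\|x\|^{2/r}dt$ as $r\to\infty$ is the time spent away from the origin. By Remark 1, bounding it requires a faster CLF. We show that a finite-time CLF with a continuous feedback is enough. Define
$$\Xi(w)=\max\{W(z,\bar\vartheta):\ \vartheta,\bar\vartheta\in K,\ W(z,\vartheta)\le e^\varepsilon w\}.$$
By compactness, $\Xi$ is finite and nondecreasing, and $\Xi(w)\to0$ as $w\to0$. We write $\Xi^j$ for its $j$-th iterate.

**Theorem 4 (Finite and fixed settling time).** *Let $V$ be a finite-time CLF, and let $u=k(x,\hat\theta)$ be a continuous feedback that satisfies (4) on $\mathbb R^n\times\Theta$. Apply (5)–(7). Then:*

1. *All closed-loop states and $u$ are bounded, and $W(t)\le\Xi^{p+1}(W(0))$.*
2. *$x(t)\to0$ as $t\to T$, where $T$ is finite and*
$$T\le\sum_{j=0}^pG\big(\Xi^j(W(0))\big)+\varepsilon\le(p+1)T^*+\varepsilon. \tag{10}$$
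*If $V$ does not depend on $\vartheta$, then $T\le G(W(0))+\varepsilon$.*
3. *$\hat\theta(t)\to\theta^*\in K$ as $t\to T$, and $\Delta(0)^\top\theta^*=\Delta(0)^\top\theta$.*
4. *If adaptation stops at $T$ and the input is held at its limit $k(0,\theta^*)$, then $x(t)=0$ for all $t\ge T$. The same holds under the feedback $k(x,\theta^*)$, provided that, as $x\to0$,*
$$\|V_x(x,\theta^*)(\Delta(x)-\Delta(0))^\top\|=o\big(\alpha(V(x,\theta^*))\big). \tag{11}$$

The proof is in Section 5.5. The next result shows that the factor $p+1$ belongs to the problem and not to our law. A *causal controller* is any deterministic rule that computes $u(t)$ from $x|_{[0,t]}$ and gives a unique global closed-loop solution for each $\theta$. It may be discontinuous or infinite-dimensional, and it need not use an estimate.

**Theorem 5 (The factor $p+1$ is optimal).** *Let $p\ge1$ and $\delta>0$. There is a smooth system (3) with $n=m=2$ and $\Theta=\mathbb R^p$ that satisfies the hypotheses of Theorem 4 with $T^*=1+\delta$ and has an initial state with the following property. For every causal controller, there is a $\theta\in[0,2\pi]^p$ such that $\|x(t)\|\ge1$ for all $t\le p+1$.*

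Section 5.6 gives the construction. Finally, the factor $1/\rho$ grows as the state settles, as $V^{1/r-1}$ does in [1]. This does not force the estimate to move at unbounded speed.

**Proposition 6 (Bounded adaptation rate).** *The following hold along each solution.*

1. *In Theorems 3 and 4, $\dot{\hat\theta}$ is bounded if $u$ is bounded and $\alpha$ is Hölder continuous of order $\frac12$ on bounded sets.*
2. *In Theorem 3, $\beta$ is bounded if $\rho(z)=\|z\|$ near the origin and $u=k(x,\hat\theta)$ is a locally Lipschitz feedback satisfying (4) everywhere.*

The proof is in Section 5.7. In Theorem 4, the internal rate $\beta$ is unbounded as $t\to T$.

## 5. Technical Proofs

### 5.1. Proof of Proposition 1

Let $\dot h=h+\phi^2$ with $h(0)=0$. Solving (2) gives $\tilde\theta=\tilde\theta(0)/(1+h)$. On an initial interval where $h=0$, we have $\phi=0$. Where $h>0$, the inequality $\dot h\ge2\sqrt h\,|\phi|$ gives
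$$\frac{|\phi|}{1+h}\le\frac{\dot h}{2\sqrt h\,(1+h)}=\frac d{dt}\arctan\sqrt h.$$
Integration proves the first bound. The second follows from $\frac d{dt}\log x^2=-1-2\phi\tilde\theta$. ∎

### 5.2. Proof of Lemma 2

Choose compact full-dimensional polytopes $K_j$ with $\theta_0\in K_1$, $K_j\subset\operatorname{int}K_{j+1}$ and $\bigcup_jK_j=\Theta$. Let $\psi_j$ be the sum of $\max\{a^\top\vartheta-c,0\}^3$ over the facet inequalities $a^\top\vartheta\le c$ of $K_j$. Scale it so that $\psi_j\ge j$ outside $K_{j+1}$. The sum $\psi=\sum_j\psi_j$ is locally finite on $\Theta$ and is a barrier.

For $z\ne0$, put $j(z)=1+\lceil\,|\log\|z\||\,\rceil$ and
$$A(z)=1+\max_{U\in\mathcal U,\ \vartheta\in K_{j(z)}}\big(\|U_z\|+\|U_{z\vartheta}\|+\|U_{zz}\|\big),$$
$$\rho(z)=\min\Big\{\|z\|,\ \inf_{\bar z\ne0}\big(A(\bar z)^{-1}+\|z-\bar z\|\big)\Big\}.$$
This function is 1-Lipschitz and at most $1/A$. It is positive because $A$ is locally bounded. Any compact $K\subset\Theta$ lies in $K_{j(z)}$ for all $z$ outside a compact annulus. There the three quantities in Definition 2 are at most $1$. On the annulus they are bounded by continuity.

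Now let $V$ be exponential. Both $W$ and $W_z$ vanish at $z=0$ for every $\vartheta$. For $\|z\|\le1$ and $\vartheta\in K$, Taylor's theorem gives $W_z,W_{z\vartheta}=O(\|z\|)$, $W_\vartheta=O(\|z\|^2)$ and $W_{zz}=O(1)$. Also $W\ge\min\{c_1,1\}\|z\|^2$. Hence $U=\log W$ satisfies $U_z,U_{z\vartheta}=O(\|z\|^{-1})$ and $U_{zz}=O(\|z\|^{-2})$.

On the unit ball, the bound $\rho\le\|z\|$ therefore suffices, and we may redefine $A=1$ there. Then $\rho(z)=\|z\|$ for $\|z\|\le\frac12$. ∎

### 5.3. Properties of the estimation law

The objective in (7) is strongly convex and has compact sublevel sets, so it has a unique minimizer. This minimizer solves
$$\zeta+P\nabla\psi(\eta+P\zeta)=0. \tag{12}$$
The Jacobian with respect to $\zeta$ is $I+P\nabla^2\psi\,P\ge I$. Thus $\hat\theta$ is a $C^1$ function of $(\eta,P)$, and it equals $\theta_0$ at $t=0$.

We use the clock $\tau=\int_0^t\beta$, which is a locally bi-Lipschitz change of time. A prime denotes $d/d\tau$. Put
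$$\mu=-\operatorname{tr}P',\qquad S=\operatorname{tr}(\Phi^\top P\Phi).$$
The four lemmas below do not use (4).

**Lemma 7 (Pointwise bounds).** *We have*
$$P=(I+H)^{-1},\qquad H(\tau)=\int_0^\tau e^{\tau-s}\Phi\Phi^\top ds. \tag{13}$$
*Moreover, $\hat\theta\in K$ and $\tilde\theta=Pb$ for a locally absolutely continuous function $b$, and*
$$\|b\|\le D,\qquad\|b'\|\le D\mu,\qquad\|\hat\theta'\|\le D\mu,\qquad\|z'\|\le D\rho/\gamma, \tag{14}$$
$$S\le\bar S:=2nD,\qquad\|P\Phi\|^2\le\min\{\mu,\bar S\}. \tag{15}$$

*Proof.* The matrix $H=P^{-1}-I$ satisfies $H'=H+\Phi\Phi^\top$ and $H(0)=0$, which gives (13). Hence $0<P\le I$, $P'\le0$, and
$$\|P'\|\le\mu=\operatorname{tr}\big(P(I-P)\big)+\|P\Phi\|_F^2. \tag{16}$$

The vector $y=x-\xi-\Omega^\top\theta$ satisfies $y'=-y$ and $y(0)=0$, so it vanishes. It follows that $\eta-\theta$ and $P(\theta_0-\theta)$ both solve
$$e'=P\big(e-(\theta_0-\theta)-\Phi\Phi^\top e\big),\qquad e(0)=\theta_0-\theta.$$
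They are therefore equal, and $\tilde\theta=Pb$ with $b=\theta_0-\theta+\zeta$.

Comparing $\zeta$ with the feasible point $\theta-\theta_0$ in (7) gives $\|\zeta\|^2+2\psi(\hat\theta)\le d^2$. Thus $\|b\|\le2d$. Since $\hat\theta-\theta_0=(I-P)(\theta-\theta_0)+P\zeta$, we also get $\hat\theta\in K$. Differentiating (12) gives
$$(I+P\nabla^2\psi\,P)\,b'=-P'\nabla\psi-P\nabla^2\psi\,P'b.$$
So $\|b'\|\le\ell(1+2d)\mu$ and $\|\hat\theta'\|\le2d\mu+\|b'\|\le D\mu$.

Next, $\dot x=v-\Delta^\top Pb$. By (6),
$$\|\dot z\|\le D\big(\|v\|+|\dot\sigma|+\|P^{1/2}\Delta\|_F\big)\le D\beta\rho/\gamma.$$
This completes (14) and shows that $|\rho'|\le D\rho$.

Finally,
$$\Phi'=-\Big(1+\frac{\rho'}\rho\Big)\Phi+\frac\gamma{\beta\rho}\Delta,\qquad\frac\gamma{\beta\rho}\|P^{1/2}\Delta\|_F\le1,$$
and $\operatorname{tr}(\Phi^\top P'\Phi)\le-\|\Phi^\top P\Phi\|_F^2\le-S^2/n$. Therefore
$$S'\le2(D-1)S+2\sqrt S-S^2/n.$$
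The right side is negative for $S>2nD$, and $S(0)=0$. Hence $S\le\bar S$. The last bound follows from (16) and $P\le I$. ∎

**Lemma 8 (Adaptation concentrates near $p$ instants).** *Every compact clock interval $[\tau_0,\tau_{p+1}]$ contains points $\tau_1\le\dots\le\tau_p$ such that, with integrals over that interval,*
$$\int\mu\,d\tau\le p,\qquad\int\sqrt\mu\,d\tau\le\pi p,\qquad\int\min_{1\le i\le p}|\tau-\tau_i|\,\mu\,d\tau\le2p. \tag{17}$$

*Proof.* Let $h_1\ge\dots\ge h_p$ be the eigenvalues of $H$, and let $q_i=1/(1+h_i)$. By (13), $e^{-\tau}H$ is nondecreasing. By Weyl's inequalities, each $h_i$ is absolutely continuous and $e^{-\tau}h_i$ is nondecreasing. Thus $h_i'\ge h_i$, and
$$-q_i'\ge q_i(1-q_i),\qquad\mu=\sum_i(-q_i').$$
The first bound follows from $0<q_i\le1$.

On an initial interval where $q_i=1$, its derivative is zero. Elsewhere, $\sqrt{-q_i'}\le-q_i'/\sqrt{q_i(1-q_i)}$. Hence
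$$\int\sqrt{-q_i'}\,d\tau\le\int_0^1\frac{dq}{\sqrt{q(1-q)}}=\pi.$$
Since $\sqrt\mu\le\sum_i\sqrt{-q_i'}$, the second bound follows.

Let $\tau_i$ be the first point of the interval at which $h_i\ge1$, or $\tau_{p+1}$ if there is none. For $\tau<\tau_i$, we have $1-q_i\le h_i\le e^{\tau-\tau_i}$. For $\tau>\tau_i$, we have $q_i\le1/h_i\le e^{\tau_i-\tau}$. Integration by parts gives
$$\int|\tau-\tau_i|(-q_i')\,d\tau=\int_{\tau_0}^{\tau_i}\big(q_i(\tau_0)-q_i\big)d\tau+\int_{\tau_i}^{\tau_{p+1}}\big(q_i-q_i(\tau_{p+1})\big)d\tau\le2.$$
Summing over $i$ proves the third bound. ∎

The next lemma says that, up to a total error $\varepsilon$, the CLF evolves as in a known-parameter loop that is restarted $p$ times. Write $\hat v=(v,\dot\sigma)$ for the predicted velocity of $z$.

**Lemma 9 (Certainty equivalence up to $p$ restarts).** *Let $0\le t_0\le t_{p+1}<T$. There are times $t_1\le\dots\le t_p$ in $[t_0,t_{p+1}]$ and points $\vartheta_0,\dots,\vartheta_p\in K$, with $\vartheta_0=\hat\theta(t_0)$ and $\vartheta_p=\hat\theta(t_{p+1})$, such that every $U\in\mathcal U$ satisfies*
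$$\sum_{j=0}^p\Big|U(z(t_{j+1}),\vartheta_j)-U(z(t_j),\vartheta_j)-\int_{t_j}^{t_{j+1}}U_z(z,\hat\theta)\,\hat v\,dt\Big|\le\varepsilon. \tag{18}$$

*Proof.* Apply Lemma 8 to the clock interval corresponding to $[t_0,t_{p+1}]$, and let $t_j$ correspond to $\tau_j$. Put $m_0=\tau_0$, $m_p=\tau_{p+1}$, and $m_j=(\tau_j+\tau_{j+1})/2$ for $0<j<p$. Let $\vartheta_j$ be the estimate at clock time $m_j$.

Define $c(\tau)=\tau_j$ on $(m_{j-1},m_j)$. Then $c(\tau)$ is the point among $\tau_1,\dots,\tau_p$ nearest to $\tau$. With $z_j=z(\tau_j)$,
$$\int_{\tau_j}^{\tau_{j+1}}U_\vartheta(z(c),\hat\theta)\,\hat\theta'd\tau=U(z_j,\vartheta_j)-U(z_j,\hat\theta(\tau_j))+U(z_{j+1},\hat\theta(\tau_{j+1}))-U(z_{j+1},\vartheta_j).$$
Subtract this from the integrated chain rule for $U(z,\hat\theta)$, and use $\dot x=v-\Delta^\top\tilde\theta$. The $j$-th expression in (18) becomes $E_j-F_j$, where
$$E_j=\int_{\tau_j}^{\tau_{j+1}}\big[U_\vartheta(z,\hat\theta)-U_\vartheta(z(c),\hat\theta)\big]\hat\theta'd\tau,\qquad F_j=\int_{t_j}^{t_{j+1}}U_x(z,\hat\theta)\Delta^\top\tilde\theta\,dt.$$
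Write $L=L_K$ and $a=LD/\gamma$.

*Bound on $E_j$.* For each fixed $\vartheta\in K$, the map $\tau\mapsto U_\vartheta(z(\tau),\vartheta)$ has derivative of norm at most $(L/\rho)\|z'\|\le a$. By (14) and (17),
$$\sum_j|E_j|\le aD\int|\tau-c(\tau)|\,\mu\,d\tau\le2paD.$$

*Bound on $F_j$.* The filter equation reads $\Delta\,dt=(\Omega'+\Omega)\,d\tau$. Integrating by parts,
$$F_j=\Big[U_x\Omega^\top\tilde\theta\Big]_{\tau_j}^{\tau_{j+1}}+\int_{\tau_j}^{\tau_{j+1}}\Big(U_x\Omega^\top\tilde\theta-(U_x)'\Omega^\top\tilde\theta-U_x\Omega^\top\tilde\theta'\Big)d\tau.$$
Definition 2 and (14) give $\|U_x\|\le L/\rho$ and $\|(U_x)'\|\le LD(1+\mu)/\rho$. We also have $\Omega=\rho\Phi/\gamma$, $\tilde\theta=Pb$, $\tilde\theta'=P'b+Pb'$, and
$$\|\Phi^\top P'\|=\|\Phi^\top P(I-P)+\Phi^\top P\Phi\,\Phi^\top P\|\le(1+\bar S)\sqrt\mu.$$
Together with (15), these yield
$$\begin{aligned}
|U_x\Omega^\top\tilde\theta|&\le a\min\{\sqrt\mu,\ \bar S^{1/2}\},\\
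|(U_x)'\Omega^\top\tilde\theta|&\le aD\big(\sqrt\mu+\bar S^{1/2}\mu\big),\\
|U_x\Omega^\top\tilde\theta'|&\le a\big((1+\bar S)\sqrt\mu+\bar S^{1/2}\mu\big).
\end{aligned}$$
There are $2(p+1)\le4p$ boundary terms. By (17),
$$\sum_j|F_j|\le pa\Big(4\bar S^{1/2}+\pi+D(\pi+\bar S^{1/2})+\pi(1+\bar S)+\bar S^{1/2}\Big).$$
Since $\bar S^{1/2}\le2nD$ and $1+\bar S\le3nD$, we conclude that
$$\sum_j(|E_j|+|F_j|)\le(14+5\pi)\,np\,aD^2\le\varepsilon.\qquad∎$$

**Lemma 10 (Continuation and limit).**

1. *If $z$ is bounded on $[0,T)$, then so are all states of (5). If in addition $T<\infty$, then $\inf_{t<T}W(t)=0$.*
2. *The estimate tends to some $\theta^*\in K$ as $t\to T$.*
3. *Let $\Pi$ be the orthogonal projector onto the span of the ranges of $\Omega(t)$, $t<T$. If $\tau\to\infty$ as $t\to T$, then for some constant $C$ and all $t<T$,*
$$\Pi\Delta(x(t))=\Delta(x(t)),\qquad\|P\Pi\|+\mu\le Ce^{-\tau},\qquad\Delta(x(t))^\top(\theta^*-\theta)=0. \tag{19}$$

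*Proof.* (1) Since $\beta\ge\lambda$, we have $\|\Omega\|\le\sup_t\|\Delta(x(t))\|/\lambda$. The other states are bounded because $\xi=x-\Omega^\top\theta$, $0<P\le I$ and $\eta=\theta+P(\theta_0-\theta)$.

Suppose that $T<\infty$ and $W\ge w>0$. Whenever $\sigma^2\le w/2$, we have $V\ge w/2$. Since $\alpha$ is Lipschitz on compact subsets of $(0,\infty)$, it follows that $|\dot\sigma|\le C\sigma$ at such times. Hence $\sigma$, and with it $\rho$, is bounded away from zero. Then $u$, $\beta$, $\Phi$, $\tau$ and $H$ are bounded. The solution stays in a compact subset of its domain, which contradicts maximality.

(2) By (14) and (17), the total variation of $\hat\theta$ is at most $pD$.

(3) The first identity follows from $\Delta=\dot\Omega+\beta\Omega$ and continuity. By (13), the range of $H$ is nondecreasing and equals that of $\Pi$ from some finite $\bar\tau$ on. Thus $P$ commutes with $\Pi$ and is the identity on $\ker\Pi$.

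For $\tau\ge\bar\tau$, we have $H(\tau)\ge e^{\tau-\bar\tau}H(\bar\tau)$, so $\|P\Pi\|=O(e^{-\tau})$. By (15) and (16), $\mu\le(p+\bar S)\|P\Pi\|$. Finally, $\Pi\tilde\theta=\Pi Pb\to0$, which gives the last identity. ∎

### 5.4. Proof of Theorem 3

For any decay function $\alpha$, inequality (4) and the equation for $\sigma$ give
$$W_z(z,\hat\theta)\,\hat v=V_xv+\alpha(V)-\alpha(W)\le-\alpha(W). \tag{20}$$
Here $\alpha(W)=\lambda W$, so $U=\log W$ satisfies $U_z\hat v\le-\lambda$. Apply Lemma 9 on $[0,t]$ and sum over $j$:
$$\log\frac{W(t)}{W(0)}\le-\lambda t+\varepsilon+\sum_{j=1}^p\log\frac{W(z(t_j),\vartheta_j)}{W(z(t_j),\vartheta_{j-1})}\le-\lambda t+\varepsilon+p\log\kappa.$$
This is (9) on $[0,T)$, so $z$ is bounded. Since $W\ge\sigma^2=\sigma_0^2e^{-\lambda t}$, Lemma 10 gives $T=\infty$, and with Lemma 7 it gives the rest of part 1. Integrating the $r$-th root of (9) gives part 3. ∎

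### 5.5. Proof of Theorem 4

Apply Lemma 9 on an interval $[t_0,t]$ and put $w_j=W(z(t_j),\vartheta_j)$.

For $U=\log W$, (20) gives $U_z\hat v\le0$. Hence $W(z(t_{j+1}),\vartheta_j)\le e^\varepsilon w_j$. By the definition of $\Xi$ and induction,
$$w_j\le\Xi^j(W(t_0)),\qquad W(t)\le\Xi^{p+1}(W(t_0)). \tag{21}$$
With $t_0=0$, Lemma 10 and the continuity of $k$ give part 1.

For $U=G(W)\ge0$, (20) gives $U_z\hat v\le-1$. With $t_0=0$, inequality (18) yields
$$t\le\sum_{j=0}^p\big[U(z(t_j),\vartheta_j)-U(z(t_{j+1}),\vartheta_j)\big]+\varepsilon\le\sum_{j=0}^pG(w_j)+\varepsilon.$$
Using (21) and letting $t\to T$ proves (10). If $V$ does not depend on $\vartheta$, the first sum telescopes and is at most $G(W(0))$.

Since $T<\infty$, Lemma 10 gives $\inf W=0$. In (21) we can therefore choose $t_0$ with $W(t_0)$ arbitrarily small. This shows that $W(t)\to0$, and so $z(t)\to0$, as $t\to T$. Part 2 is proved.

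By (14), $\|z'\|\le D\|z\|$, so $\|z\|\ge\|z(0)\|e^{-D\tau}$. Hence $\tau\to\infty$ as $t\to T$. Letting $t\to T$ in the last identity of (19) proves part 3.

For part 4, fix $\vartheta$ and consider $\dot x=f+\Delta^\top\vartheta+Bk(x,\vartheta)$. By Peano's theorem it has a solution starting at the origin. By (4), $V(\cdot,\vartheta)$ does not increase along this solution, which is therefore zero. Thus
$$f(0)+\Delta(0)^\top\vartheta+B(0)k(0,\vartheta)=0\qquad\text{for all }\vartheta\in\Theta. \tag{22}$$
By part 3, the origin is then an equilibrium of (3) under the constant input $k(0,\theta^*)$. That equation is locally Lipschitz, so the state remains at the origin.

Under the feedback $k(x,\theta^*)$, part 3 gives
$$\dot V\le-\alpha(V)-V_x(\Delta(x)-\Delta(0))^\top(\theta^*-\theta).$$
By (11), the right side is nonpositive near the origin, so again $x\equiv0$. ∎

### 5.6. Proof of Theorem 5

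The state will move inward through $p+1$ annuli, each containing one slow sector. The sectors lie at different angles, so a trajectory that keeps its angle meets at most one of them. Between consecutive annuli, an unknown parameter rotates the state.

*The system.* Write $x=R(\cos\phi,\sin\phi)$, and let $J$ be rotation by $\pi/2$. We use the following functions.

- $\chi\ge0$ is smooth, supported in $(0,1)$, and has integral $1$. Put $X(y)=\int_{-\infty}^y\chi$.
- $g_0,\dots,g_p$ are smooth and $2\pi$-periodic, with values in $[0,1]$ and disjoint supports. For each $j$, there is an angle $\phi_j$ with $g_j(\phi_j)=1$.
- $\nu$ is smooth, equal to $1$ on $[0,\frac12]$, and equal to $0$ on $[1,\infty)$.

Put
$$s(R)=\frac{\delta}{\pi\sqrt R\,(1+R)},\qquad N(x)=s(R)+\sum_{j=0}^p\chi(R-3j-1)\,g_j(\phi),$$
so that $\int_0^\infty s=\delta$. The plant is
$$\dot x=-\frac{(1-\nu(R))\,x}{R\,N(x)}+\nu(R)\,u+\frac{Jx}{s(R)}\sum_{j=1}^p\Big(\chi(R-3j)\,u_1+\chi(R-3j+1)\,\theta_j\Big).$$
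It is smooth and has the form (3).

*The feedback and the CLF.* Let $k(x,\vartheta)=-x/(RN)$ for $0<R\le1$, with $k(0,\vartheta)=0$. Let $k=(-\vartheta_j,0)$ for $3j\le R\le3j+1$, $1\le j\le p$. Elsewhere $B=0$, and we extend $k$ continuously. When $\theta=\vartheta$, the closed loop has $\dot R=-1/N$ and conserves the angle
$$\varphi=\phi+\sum_{j=1}^p\vartheta_j\big(X(R-3j+1)-X(R-3j)\big).$$
Moreover, $\varphi=\phi$ on each annulus $3j+1\le R\le3j+2$. Define
$$Q=\int_0^Rs+\sum_{j=0}^pX(R-3j-1)\,g_j(\varphi)+X(R-3p-2)\Big(1-\sum_{j=0}^pg_j(\varphi)\Big).$$
For $x\ne0$, this function is smooth and $0<Q<1+\delta=:T^*$. It tends to $T^*$ uniformly as $R\to\infty$. At fixed $\varphi$, its derivative in $R$ is at least $N$. Hence $\dot Q\le-1$.

Let $V=\big(Q/(T^*-Q)\big)^6$. Near the origin, $V$ is $R^3$ times a smooth function of $\sqrt R$ and does not depend on $\vartheta$. So $V$ is $C^2$. It satisfies (4) with
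$$\alpha(V)=\frac6{T^*}\,V^{5/6}\big(1+V^{1/6}\big)^2.$$
For this $\alpha$, we have $G(V)=Q$ and $G(\infty)=T^*$.

*The lower bound.* Start at $R=3p+2$ and $\phi=\phi_p$, and fix a causal controller. While $R\ge1$, we have $\dot R=-1/N$ for every input. Until $R$ reaches $3j$, the parameters $\theta_1,\dots,\theta_j$ have not entered the dynamics. By causality, the trajectory up to that moment does not depend on them. As $R$ then falls from $3j$ to $3j-1$, the input has no effect and $\phi$ increases by exactly $\theta_j$.

We can therefore choose $\theta_p,\theta_{p-1},\dots,\theta_1\in[0,2\pi]$, in this order, so that $\phi=\phi_{j-1}$ modulo $2\pi$ when $R=3j-1$. For each $j=0,\dots,p$, the state then crosses the annulus $3j+1\le R\le3j+2$ at the constant angle $\phi_j$. Each crossing takes time $\int N\,dR\ge1$. Thus $R\ge1$ up to time $p+1$. ∎

### 5.7. Proof of Proposition 6

In both theorems, $z$ is bounded and $\tau\to\infty$, so (19) applies.

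(1) The Hölder condition makes $\dot\sigma$ bounded, and hence $\beta\le C/\rho$. For all large $\tau$,
$$\|\Delta^\top\tilde\theta\|\le D\|P\Pi\|^{1/2}\|P^{1/2}\Delta\|_F\le\|P^{1/2}\Delta\|_F.$$
Then (6) gives $\|z'\|\le\rho/\gamma\le\rho$. So $\rho\ge ce^{-\tau}$ for some $c>0$. By (14) and (19), $\|\dot{\hat\theta}\|\le D\beta\mu$ is bounded.

(2) Identity (22) holds here by the same argument, so $\|v\|\le C\|x\|$. Also $|\dot\sigma|=\lambda\sigma/2$. Since $\tau\ge\lambda t$,
$$\|P^{1/2}\Delta\|_F\le Ce^{-\tau/2}\le Ce^{-\lambda t/2}=C\sigma/\sigma_0.$$
On bounded sets, $\rho\ge c\|z\|$ for some $c>0$. Hence (6) shows that $\beta$ is bounded. ∎

## 6. Examples

We check the hypotheses for two plants with unmatched uncertainty and regressors that are nonzero at the origin. The conclusions are analytical, and no simulations are reported.

**Example 1 (Flexible joint with an unknown load).** Add a constant torque $\theta_5$ to the manipulator considered in [1]:
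$$\dot x_1=x_2,\quad\dot x_2=\theta_1\sin x_1+\theta_2(x_3-x_1),\quad\dot x_3=x_4,\quad\dot x_4=\theta_3(x_1-x_3)+\theta_4x_4+\theta_5+u.$$
Take $\Theta=\{\vartheta:\vartheta_2>0\}$. For frozen $\vartheta$, the coordinates
$$\Psi=\big(x_1,\ x_2,\ \vartheta_1\sin x_1+\vartheta_2(x_3-x_1),\ \vartheta_1x_2\cos x_1+\vartheta_2(x_4-x_2)\big)$$
and a smooth feedback turn the plant into a chain of integrators. The norms $\|\Psi\|$ and $\|x\|$ are comparable, uniformly on compact subsets of $\Theta$. For any $\lambda>0$, pole placement therefore gives an exponential CLF $\Psi^\top M\Psi$.

The constant regressor entry restricts [1, Theorem 3] to $r\le2$ and violates the standing assumption of [7]. Theorem 3 gives the exponent $\lambda$, covers every finite $r$, and keeps $\hat\theta_2$ away from zero. With the normalizer of Lemma 2, Proposition 6 shows that $\beta$ and $\dot{\hat\theta}$ are bounded.

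**Example 2 (Finite time with superlinear uncertainty).** Consider
$$\dot x_1=x_2+\theta_1x_1^2,\qquad\dot x_2=\theta_2\cos x_1+\theta_3+u,\qquad\Theta=\mathbb R^3.$$
Put $y_1=x_1$ and $y_2=x_2+\vartheta_1x_1^2$. In the style of [16], take
$$V=\tfrac16y_2^6+y_1^3y_2+|y_1|^{18/5},\qquad e=y_2^5+y_1^3,$$
$$k=-k_0e^{1/15}-\vartheta_2\cos x_1-\vartheta_3-2\vartheta_1x_1y_2.$$
The function $V$ is $C^2$. By Young's inequality it is positive definite. For frozen $\vartheta=\theta$, we have $\dot V=V_{y_1}y_2-k_0e^{16/15}$, and the first term equals $-\frac35|y_1|^{16/5}$ where $e=0$.

Give $(y_1,y_2)$ the weights $(5,3)$. Then $V$ and $\dot V$ are homogeneous of degrees $18$ and $16$. By compactness of the level set $V=1$, a large enough $k_0$ gives $\dot V\le-cV^{8/9}$ for some $c>0$. The left side of (11) is $O(V^{23/18})$, so (11) holds.

By Theorem 4, for every $\theta\in\mathbb R^3$ and every initial state, $x$ reaches the origin in finite time. It stays there under the feedback with the frozen estimate.

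## 7. Conclusions and Future Directions

The vanishing degree limits a particular family of estimation laws, but it does not limit adaptation with exact state measurements. Normalized least squares with a fading prior preserves the exponent of an exponential CLF for every locally Lipschitz regressor. With a finite-time CLF and a continuous feedback, it gives a finite settling time. In the fixed-time case, the worst-case price of not knowing $p$ parameters from a compact set is exactly the factor $p+1$.

Two questions remain. One is how much of these guarantees survives disturbances and measurement noise. The other is whether an estimator whose order is linear in $p$ can achieve them under unmatched uncertainty.
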